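# Optimal Inputs of Peak Power Limited Additive Channels: Necessary and Sufficient Conditions on the Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zambianchi, Paolini and Dardari gave four conditions under which the capacity achieving (optimal) input probability measure (p.m.) of a peak power limited real scalar channel is finitely discrete. We determine exactly what such conditions imply about the support when the noise is additive. Under the first two, analyticity and an envelope condition, a compact set $K\subseteq[-A,A]$ is the optimal support for some noise if and only if it contains $\pm A$. If an envelope form of finite Fisher information is added, the criterion is that $\pm A$ be isolated points of $K$. Under all four conditions, it is that $K$ be finite and contain $\pm A$.

The noise densities we construct are entire, and large classes of p.m.'s can be prescribed exactly. Every symmetric p.m. with $\Pr(|X|=A)>1/2$ is optimal for one of these densities, and the constant $1/2$ is sharp. The arcsine law, which has no mass point, is also optimal for one of them.

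## I. Introduction

Smith [1] showed that the optimal input of the peak power limited Gaussian channel is *finitely discrete*, that is, supported on finitely many points. His argument extends the marginal information density analytically and then applies the identity principle. It was carried over to a class of additive noises by Tchamkerten [2] and to conditionally Gaussian channels by Chan, Hranilovic and Kschischang [3]. Zambianchi, Paolini and Dardari [4] reduced it to four conditions on a general real scalar channel, and asked whether all four are needed. Fahs and Abou-Faycal [5] later obtained further sufficient conditions for additive noise. For the Gaussian channel, attention has moved to the number of mass points (e.g., [6], [7]).

Less is known in the opposite direction. Optimal inputs that are not discrete occur for uniform noise when an average cost constraint is active [8], [9]. The closest inverse result we know is that of Gastpar, Rimoldi and Vetterli [10], who make a given input optimal by designing the *cost function*. A pure peak constraint leaves no such freedom, and there are real obstructions. For example, an optimal two-point input gives each point probability at least $1/e$, whatever the channel [11].

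In this paper we fix the channel law $Y=X+N$ and the constraint $|X|\le A$, and design only the noise density. We characterize the supports that occur under three sets of hypotheses. Two consequences concern the theorem of [4]. Its conclusion cannot be improved for additive channels, beyond adding that the support contains $\pm A$. Moreover, if its third condition alone is removed, every proper compact subset of $[-A,A]$ containing $\pm A$ occurs, even for entire noise densities. To our knowledge, neither these characterizations nor an entire noise density with an atomless peak limited optimal input have appeared before.

Section II fixes the notation and Section III states the results. Section IV proves the necessary conditions. The construction occupies Sections V to VII. Section VIII treats two families of inputs with sharp thresholds, and Section IX concludes. Two technical steps and the standard theorems we use are in the appendices.

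## II. Notation and Preliminary Definitions

The input $X$ has p.m. $\mu$ on $\mathbb S=[-A,A]$, where $A>0$. The noise $N$ is independent of $X$, and its density $p$ is always assumed positive and continuous. The output density is $p_\mu=p*\mu$. The marginal information density and the mutual information are
$$
i(x;\mu)=\int_{\mathbb R}p(y-x)\ln\frac{p(y-x)}{p_\mu(y)}\,dy,\qquad I(\mu)=\int_{\mathbb S} i(x;\mu)\,d\mu(x).
$$
The envelopes of the channel are
$$
Q(y)=\max_{x\in\mathbb S}p(y-x),\qquad q(y)=\min_{x\in\mathbb S}p(y-x).
$$
With $j$ the imaginary unit, we put
$$
m(\omega)=\int_{\mathbb S}e^{j\omega\pi(x+A)/A}\,d\mu(x),
$$
and write $m_0$ for the same transform of a p.m. $\mu_0$.

A p.m. or a function is *symmetric* if it is invariant under reflection about the midpoint of $\mathbb S$. For symmetric $\mu$ and integer $k$, $m(k)$ is real. The total variation norm of a measure is $\|\cdot\|$, and the norm of $C^k(\mathbb S)$ is $\|\cdot\|_k$. We write $g\doteq h$ when $g-h$ is constant on $\mathbb S$. The letters $c$ and $C$ denote positive constants that may change from line to line.

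## III. Framework and Main Results

For an additive channel, the conditions of [4] take the following form.

1. The density $p$ extends analytically to a strip around the real axis.
2. The function $Q$ is bounded and integrable, and $Q\ln q$ is integrable.
3. For every $\mu$, the integrals $\int p(y-w)\ln p(y-w)\,dy$ and $\int p(y-w)\ln p_\mu(y)\,dy$ converge uniformly for $w$ in a complex neighbourhood of $\mathbb S$, on which $p(y-w)\notin(-\infty,0]$.
4. For every $\mu$, the function $i(\cdot\,;\mu)$ is not constant on $\mathbb S$.

Condition 4 is the weakest of the three alternatives offered in [4]. We also consider an envelope form of finite Fisher information, which the Gaussian, logistic and Cauchy densities satisfy.

**Condition F.** The density $p$ is continuously differentiable and $\int Q_1^2/q<\infty$, where $Q_1(y)=\max_{x\in\mathbb S}|p'(y-x)|$.

We call $p$ *admissible* if it extends to an entire function, satisfies condition 2, and has $Q/q$ bounded. Under condition 2 the optimal input p.m. exists and is unique (Proposition 1).

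**Theorem 1.** *Let $K\subseteq[-A,A]$ be compact. There is a noise density whose optimal input p.m. has support $K$, and which satisfies*

*(a) conditions 1 and 2, if and only if $\pm A\in K$;*

*(b) conditions 1, 2 and F, if and only if $\pm A$ are isolated points of $K$;*

*(c) conditions 1 to 4, if and only if $K$ is finite and $\pm A\in K$.*

*In each case the density can be chosen admissible and, unless $K=[-A,A]$, to satisfy condition 4.*

The sufficiency part follows from a result that prescribes the whole p.m.

**Theorem 2.**

*(a) Let $\mu$ be symmetric, with $m(k)>0$ for all integers $k\ge1$ and*
$$
\sum_{k\ge1}\frac{\ln(2k)}{k^2\,m(k)}<\infty. \tag{1}
$$
*Then $\mu$ is the optimal input p.m. for an even admissible noise density.*

*(b) Let $\mu_0$ be symmetric, with $m_*=\inf_{k\ge1}m_0(k)>0$. There is $\varepsilon>0$ such that every p.m. $\mu$ on $\mathbb S$ with $\|\mu-\mu_0\|<\varepsilon$ is optimal for an admissible noise density.*

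*(c) Let $\mu_0$ be as in (b), and let $0<\gamma<A$. There is $\varepsilon>0$ such that every p.m. $\mu$ on $\mathbb S$ with $\|\mu-\mu_0\|<\varepsilon$ and $\mu\{A-\gamma<|x|<A\}=0$ is optimal for an admissible noise density satisfying condition F. If $\mu$ is also finitely discrete, the density can be chosen to satisfy condition 3 as well.*

*In all cases the density can be chosen so that $i(x;\mu)<I(\mu)$ on $\mathbb S\setminus\operatorname{supp}\mu$.*

The next result shows that two consequences of Theorem 2(a) are sharp.

**Theorem 3.**

*(a) Every symmetric p.m. with $\Pr(|X|=A)>1/2$ is optimal for an admissible noise density. For $0\le a\le1/4$, the p.m. $a\delta_{-A}+(1-2a)\delta_0+a\delta_A$ is not optimal for any noise density satisfying condition 2.*

*(b) For $\alpha>0$, the p.m. with density proportional to $(A^2-x^2)^{\alpha-1}$ is optimal for some admissible noise density if and only if $\alpha<1$.*

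*Remark 1.* Let $K$ consist of $\pm A$ and an interval or a Cantor set inside $(-A,A)$. Theorem 1(b) gives an entire density that satisfies conditions 1, 2, 4 and F and has optimal support $K$. Thus condition 3 cannot be dropped from [4, Theorem 1].

*Remark 2.* When $K=\mathbb S$, the Kuhn–Tucker conditions force $i(\cdot\,;\mu)$ to be constant on $\mathbb S$. The assertion in [4, Section VIII-A] that every additive channel satisfies condition 4 therefore requires hypotheses beyond conditions 1 and 2. This does not affect the main theorem of [4].

The construction rests on the fact that widely separated portions of a noise density contribute almost additively to $i(\cdot\,;\mu)$. A slowly oscillating portion contributes a convex parabola. We cancel this parabola, one Fourier coefficient at a time, using portions that oscillate faster and faster. The main difficulty is that all weights must be nonnegative. A fixed point argument then turns the approximate cancellation into an exact one.

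## IV. Uniqueness and Necessary Conditions

Under condition 2, the function $i(\cdot\,;\mu)$ is continuous and an optimal p.m. exists. A p.m. $\mu$ is optimal if and only if
$$
i(x;\mu)\le I(\mu)\ \text{ on }\mathbb S,\qquad i(x;\mu)=I(\mu)\ \text{ on }\operatorname{supp}\mu. \tag{2}
$$
These facts are in [4, Section IV and Appendix A], and they do not use analyticity. The next argument is standard.

**Proposition 1.** *Under condition 2, the optimal p.m. $\mu$ is unique and its support contains $\pm A$. Condition 4 holds if $i(\cdot\,;\mu)$ is not constant for this one p.m.*

*Proof.* For any two input p.m.'s,
$$
\int i(x;\mu)\,d\mu'(x)=I(\mu')+D(p_{\mu'}\|p_\mu), \tag{3}
$$
where $D$ is the Kullback–Leibler divergence. If both are optimal, (2) and (3) give $p_{\mu'}=p_\mu$. The characteristic function of $N$ is nonzero near the origin, so those of $\mu$ and $\mu'$ agree there. They are entire, and hence $\mu=\mu'$.

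If the support missed an endpoint, a small translate of $\mu$ would be a second optimal p.m. Finally, any $\mu'$ with constant $i(\cdot\,;\mu')$ satisfies (2), and so equals $\mu$. ∎

**Proposition 2.** *Under conditions 2 and F, the points $\pm A$ are isolated in the optimal support.*

*Proof.* Let $\mu$ be optimal, and write $i=i(\cdot\,;\mu)$ and $\rho=p_\mu'/p_\mu$. We have $i(x)\doteq-\int p(y)\ln p_\mu(y+x)\,dy$. Whenever $\int Q|\rho|<\infty$, Fubini's theorem and dominated convergence show that $i\in C^1(\mathbb S)$ and
$$
i'(x)=-\int p(y-x)\rho(y)\,dy. \tag{4}
$$
Here $|\rho|\le Q_1/q$ and $Q\le q+2AQ_1$, and $Q_1$ is integrable by the Cauchy–Schwarz inequality. So (4) applies. By condition F we may differentiate once more, and $i''(x)=\int p'(y-x)\rho(y)\,dy$ is continuous on $\mathbb S$. Integrating against $\mu$ gives
$$
\int i'\,d\mu=-\int p_\mu'=0,\qquad \int i''\,d\mu=\int\frac{(p_\mu')^2}{p_\mu}>0. \tag{5}
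$$
The second relation is a form of de Bruijn's identity [12].

At support points inside $(-A,A)$, (2) gives $i'=0$ and $i''\le0$. By (5), some endpoint, say $A$, has positive mass and $i''(A)>0$. Since $i\le i(A)$ on $\mathbb S$, Taylor's formula forces $i'(A)>0$. The first relation in (5) then gives $i'(-A)<0$. Thus $i<I(\mu)$ in a punctured neighbourhood of each endpoint in $\mathbb S$, and (2) concludes the proof. ∎

## V. Synthesis of the Marginal Information Density

Shifting the input and rescaling both input and noise preserve all the conditions. In Sections V to VII and Appendix B we therefore take
$$
\mathbb S=[0,2\pi],\qquad m(\omega)=\int e^{j\omega x}\,d\mu(x),
$$
where $\mu$ is the p.m. to be made optimal. We put $K=\operatorname{supp}\mu$.

### A. Modes and Their Profiles

For $\omega>0$ with $m(\omega)\ne0$, define real functions $u_\omega$ and $v_\omega$ by
$$
\frac{e^{j\omega x}}{m(\omega)}=-u_\omega(x)+jv_\omega(x).
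$$
Let $\beta=(\beta_1,\beta_2)$ be uniform on the torus $(\mathbb R/2\pi\mathbb Z)^2$. A *mode* is a random function
$$
F_\beta(x)=1+t\sum_l\operatorname{Re}\frac{e^{j(\beta_l+\omega_lx)}}{m(\omega_l)}
$$
of one of two kinds.

- A *single* mode has only the term $l=1$, and $t=|m(\omega_1)|/2$.
- A *triple* mode $(\omega_1,\omega_2,\pm)$ has three terms, with $\omega_3=\omega_1+\omega_2$, $\beta_3=\beta_1+\beta_2\pm\pi/2$ and $0<t\le\min_l|m(\omega_l)|/6$.

In both cases $1/2\le F_\beta\le3/2$, and
$$
U_\beta=\int F_\beta\,d\mu=1+t\sum_l\cos\beta_l .
$$
The *bandwidth* $\Omega$ of a mode is the maximum of $1$ and its frequencies. Its *profile* is
$$
g(x)=\mathbb E\Big[F_\beta(x)\ln\frac{F_\beta(x)}{U_\beta}\Big].
$$
The law of $F_\beta(x)$ does not depend on $x$, so $g\doteq-\mathbb E[F_\beta\ln U_\beta]$. In particular, $\|g\|_k\le C\Omega^k$ for $k\le6$, with $C$ absolute.

The phase coupling in a triple mode is the one that a bispectrum detects [13]. We use it to treat asymmetric inputs.

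**Lemma 1.** *The single mode of frequency $\omega$ has profile $g\doteq a_\omega u_\omega$, where $a_\omega\ge|m(\omega)|^2/8$. There is an absolute $t_*>0$ such that, for $t\le t_*$, the triple modes have profiles*
$$
g^\pm\doteq a\,(u_{\omega_1}+u_{\omega_2}+u_{\omega_3})\pm b\,(v_{\omega_1}+v_{\omega_2}-v_{\omega_3}), \tag{6}
$$
*where $a,b>0$ depend only on $t$.*

*Proof.* With $w_l=t\,\mathbb E[e^{j\beta_l}\ln U_\beta]$, we have
$$
g\doteq\sum_l\big(\operatorname{Re}w_l\;u_{\omega_l}+\operatorname{Im}w_l\;v_{\omega_l}\big).
$$
For a single mode, $w_1=1-\sqrt{1-t^2}\ge t^2/2$.

For a triple mode, the angles $\beta_1,\beta_2,-\beta_3$ are exchangeable and $U_\beta$ is a symmetric function of them. Hence $w_1=w_2=\overline{w_3}$. Negating all the angles interchanges the two signs and conjugates $w_1$. The angles are pairwise independent, so expanding the logarithm gives
$$
w_1=\frac{t^2}{2}-t^3\,\mathbb E[e^{j\beta_1}\cos\beta_2\cos\beta_3]+O(t^4)=\frac{t^2}{2}\pm j\frac{t^3}{4}+O(t^4).\qquad∎
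$$

Suppose now that $m(k)\neq0$ for all $k\ge1$. Let $R$ be real, continuous and $2\pi$-periodic, with summable Fourier coefficients $\hat R(k)=\frac1{2\pi}\int_0^{2\pi}R(x)e^{-jkx}dx$. Then
$$
R\doteq\sum_{k\ge1}\big(\operatorname{Re}W_k\;u_k+\operatorname{Im}W_k\;v_k\big),\qquad W_k=-2\hat R(k)\,m(k). \tag{7}
$$
If $R_{[J]}$ is the Fourier partial sum of order $J$, termwise differentiation gives
$$
\sum_{k\le J}k\operatorname{Im}W_k=\int R_{[J]}'\,d\mu. \tag{8}
$$

Single modes supply positive multiples of the $u_k$. The following lemma, proved in Appendix A, shows how triple modes supply the $v_k$. Let $[n]$ denote the $n$th unit sequence, and put $T(k,l)=[k]+[l]-[k+l]$.

**Lemma 2.** *Let $r\in\{2,4\}$, and let $s=(s_n)_{n\ge1}$ be a real sequence with*
$$
|s_n|\le n^{-r},\qquad\Big|\sum_{n\le J}ns_n\Big|\le J^{2-r}\qquad(n,J\ge1).
$$
*Then $s=\sum_{k\ge1}\sum_{l=1}^{4k}\theta_{kl}T(k,l)$ coordinatewise, where $|\theta_{kl}|\le Ck^{-r-1}$ and each $\theta_{kl}$ is a fixed linear combination of finitely many $s_n$. The sum of $|\theta_{kl}|$ over the pairs with $n\in\{k,l,k+l\}$ is at most $Cn^{-r}$. The constant $C$ is absolute.*

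### B. Choice of the Weights

The next proposition solves (2) at the level of profiles, in the presence of an arbitrary small smooth error $\xi$.

**Proposition 3.** *Let $\mu$ be as in one of the cases of Theorem 2, with $\varepsilon$ small enough in terms of $\mu_0$ and $\gamma$. There exist*

- *modes indexed by $\nu\ge0$, with profiles $g_\nu$ and bandwidths $\Omega_\nu$, all single in case (a);*
- *numbers $\eta>0$ and $\Lambda_\nu>0$ with*
$$
\sum_\nu\big(\Lambda_\nu\ln(2\Omega_\nu)+\Omega_\nu^{-3}\big)<\infty, \tag{9}
$$
*and also $\sum_\nu\Lambda_\nu\Omega_\nu^2<\infty$ in case (c);*
- *a smooth $\zeta\ge0$ on $\mathbb S$ with zero set $K$, and with $\zeta\ge c\operatorname{dist}(\cdot,K)^2$ if $K$ is finite,*

*for which the following holds. For every $\xi$ with $\|\xi\|_4\le\eta$, assumed symmetric in case (a), there are weights $\lambda_\nu(\xi)\in[0,\Lambda_\nu]$, each continuous in $\xi$, such that $\lambda_0(\xi)=\Lambda_0$ and*
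$$
\xi+\sum_\nu\lambda_\nu(\xi)g_\nu\doteq Z_\xi,\qquad Z_\xi\le-\zeta\ \text{ on }\mathbb S,\qquad Z_\xi=0\ \text{ on }K. \tag{10}
$$

*Proof.* In case (a), put $\mu_0=\mu$. The constants in the estimates below depend only on $\mu_0$ and $\gamma$. We choose $\eta$ small in terms of these constants, and then choose $\varepsilon\le\eta$.

By symmetry, $m_0(\omega)=e^{j\pi\omega}\tilde m(\omega)$, where $\tilde m$ is entire, real on $\mathbb R$, and $\tilde m(0)=1$. When $\mu=\mu_0$ we therefore have
$$
u_\omega(x)=-\frac{\cos\omega(x-\pi)}{\tilde m(\omega)},\qquad v_\omega(x)=\frac{\sin\omega(x-\pi)}{\tilde m(\omega)}. \tag{11}
$$

*Step 1: The parabola.* Let $P(x)=(x-\pi)^2/2$ on $\mathbb S$, so that $\hat P(k)=k^{-2}$. By (11), when $\mu=\mu_0$ the function $\omega^{-2}(u_\omega-u_\omega(\pi))$ tends to $P$ in $C^4(\mathbb S)$ as $\omega\to0$. Also, $u_\omega$ depends continuously on the number $m(\omega)$.

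Let mode $0$ be the single mode of a sufficiently small frequency $\omega_0$, and put $\Lambda_0=(\omega_0^2a_{\omega_0})^{-1}$. For $\varepsilon$ small,
$$
\Lambda_0g_0\doteq P+\xi_0,\qquad\|\xi_0\|_4\le\eta.
$$
Choose a smooth $\zeta\ge0$ with zero set $K$ and $\|\zeta\|_4\le\eta$, symmetric in case (a). For finite $K$, take a small multiple of $\prod_{z\in K}(x-z)^2$. With $h=\xi+\xi_0+\zeta$, we get
$$
\xi+\Lambda_0g_0\doteq P+h-\zeta,\qquad\|h\|_4\le3\eta.
$$

*Step 2: Case (a).* Here $h$ is symmetric. Thus $h(0)=h(2\pi)$, the $\hat h(k)$ are real, and $|\hat h(k)|\le C\eta k^{-2}$. For $R=-P-h$ and $\eta$ small, the coefficients in (7) are real and satisfy $0\le W_k\le3m(k)k^{-2}$.

Give the single mode of frequency $k$ the weight $W_k/a_k$, which is at most $24/(k^2m(k))$. Then (10) holds with $Z_\xi=-\zeta$, and (9) follows from (1).

The remaining steps concern cases (b) and (c). We may assume that $\operatorname{Re}m(k)\ge m_*/2$ for all $k\ge1$. All triple modes use $t=\min(t_*,m_*/12)$.

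*Step 3: Matching the endpoint values.* For $\mu=\mu_0$, (6) and (11) show that the modes $(\omega,\omega,\pm)$ satisfy
$$
g^\pm(2\pi)-g^\pm(0)=\pm2b\,\big(2\sigma(\omega)-\sigma(2\omega)\big),\qquad\sigma(\omega)=\frac{\sin\pi\omega}{\tilde m(\omega)}.
$$
If this vanished for all small $\omega>0$, then $\sigma(\omega)=\lim_n2^n\sigma(2^{-n}\omega)=\pi\omega$ for those $\omega$. Analyticity would give $\tilde m(1)=0$, contrary to $m_*>0$.

Fix a small $\omega$ for which it does not vanish. For $\varepsilon$ small, the corresponding two modes of $\mu$ have endpoint differences of opposite signs, bounded away from zero. Add to $h$ the nonnegative multiple of one of their profiles that makes the endpoint values equal. Both weights are continuous in $\xi$ and at most $C\eta$. The resulting function $h_1$ satisfies
$$
h_1(0)=h_1(2\pi),\qquad\|h_1\|_4\le C\eta.
$$
Up to a constant, $\xi$ plus the weighted profiles chosen so far equals $P+h_1-\zeta$.

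We next define a periodic function $R$ such that $Z_\xi=P+h_1-\zeta+R$ has the properties in (10), and whose coefficients (7) obey
$$
ck^{-r}\le\operatorname{Re}W_k\le Ck^{-r},\qquad|\operatorname{Im}W_k|\le C\eta k^{-r},\qquad\Big|\sum_{k\le J}k\operatorname{Im}W_k\Big|\le C\eta J^{2-r}. \tag{12}
$$
Here $r=2$ in case (b) and $r=4$ in case (c).

*Step 4: The function $R$ in case (b).* Take $R=-P-h_1$, so that $Z_\xi=-\zeta$. Two integrations by parts give $\hat h_1(k)=k^{-2}\int e^{-jkx}d\varsigma(x)$ for a real measure $\varsigma$ with $\|\varsigma\|\le C\eta$. Hence $W_k=2k^{-2}(m(k)+O(\eta))$. Since $m_0(k)$ is real,
$$
\frac k2\operatorname{Im}W_k=\int\frac{\sin kx}{k}\,d(\mu-\mu_0)(x)+\iint\frac{\sin k(x'-x)}{k}\,d\varsigma(x)\,d\mu(x').
$$
The partial sums of $\sum_k\sin(kx)/k$ are bounded uniformly in $x$, and (12) follows.

*Step 5: The function $R$ in case (c).* Put $d(x)=\min(x,2\pi-x)$. After normalization, $\gamma<\pi$ and $\mu\{0<d<\gamma\}=0$. The Cesàro means of $m(k)$ converge to $\mu\{0,2\pi\}$, so this mass is at least $m_*/2$.

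Fix a smooth symmetric $\chi:\mathbb S\to[0,1]$ that equals $1$ where $d\le\gamma/2$ and $0$ where $d\ge\gamma$. For $0<\delta<\min(1,\gamma/2)$, define
$$
\kappa(y)=\frac3{2\delta}\Big(1-\frac{|y|}\delta\Big)_+^2,\qquad B(x)=2\pi\int(y-d(x))_+\,\kappa(y)\,dy,\qquad H=B-B(0)\chi .
$$
As a function of $d$, $B$ is convex and vanishes for $d\ge\delta$. Consequently,
$$
H\le-\frac{B(0)}\pi\,d\,\chi\ \text{ on }\mathbb S,\qquad H=0\ \text{ on }K. \tag{13}
$$

The periodic extension of $P$ equals $(|x|-\pi)^2/2$ on $[-2\pi,2\pi]$, and $\kappa$ is an even probability density. It follows that $P-P*\kappa\doteq B$. Thus $R_0=H-P$ satisfies $R_0\doteq-P*\kappa-B(0)\chi$, and
$$
-\hat R_0(k)=\frac1{k^2}\cdot\frac{6(\delta k-\sin\delta k)}{(\delta k)^3}+B(0)\hat\chi(k).
$$
The first term is comparable to $k^{-2}(1+\delta^2k^2)^{-1}$, with absolute constants. The second is real and at most $C_\gamma\delta k^{-4}$ in modulus. We can therefore fix $\delta$, depending only on $\gamma$, so that
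$$
ck^{-4}\le-\hat R_0(k)\le Ck^{-4}. \tag{14}
$$
In particular, $R_0$ is a symmetric periodic $C^2$ function. Since $\int R_0'\,d\mu_0=0$, we have $|\int R_0'\,d\mu|\le C\eta$.

Define $\tau$ by
$$
\tau\,\mu\{0,2\pi\}=\int R_0'\,d\mu-\int_{\{d\ge\gamma\}}h_1'\,d\mu,
$$
so that $|\tau|\le C\eta$. On each half of $\mathbb S$, let $\psi$ be $\chi$ times a quadratic polynomial vanishing at the endpoint of $\mathbb S$ in that half. Choose the two polynomials so that $h_2=h_1-\psi$ has $h_2'=\tau$ and $h_2''=0$ at both endpoints. Then $\|\psi\|_4\le C\eta$ and $|\psi|\le C\eta\,d\,\chi$.

Take $R=R_0-h_2$, so that $Z_\xi=H+\psi-\zeta$. By (13), this has the properties in (10) when $\eta$ is small.

Each of $h_2,h_2',h_2''$ takes equal values at the two endpoints, so $|\hat h_2(k)|\le C\eta k^{-4}$. Together with (14) and $|\operatorname{Im}m(k)|\le\eta$, this proves the first two estimates in (12). The choice of $\tau$ gives $\int R'\,d\mu=0$, so $\sum_{k\ge1}k\operatorname{Im}W_k=0$ by (8). Bounding the tail $k>J$ proves the third estimate.

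*Step 6: Synthesis of $R$.* By (12), Lemma 2 applies to $\operatorname{Im}W_n/(C\eta)$. It yields numbers $\theta_{kl}$, $l\le4k$, with
$$
|\theta_{kl}|\le C\eta k^{-r-1},\qquad\sum_{k,l}\theta_{kl}(v_k+v_l-v_{k+l})=\sum_n\operatorname{Im}W_n\;v_n .
$$
These series converge absolutely and uniformly, because $|u_n|,|v_n|\le2/m_*$.

Give the mode $(k,l,\pm)$ the weight $(\pm\theta_{kl})_+/b$. By (6), these modes produce exactly the required multiple of each $v_n$. They also produce a multiple $V_nu_n$, where $0\le V_n\le C\eta n^{-r}$.

Give the single mode of frequency $n$ the weight $(\operatorname{Re}W_n-V_n)/a_n$. For $\eta$ small, (12) shows that it lies in $[0,Cn^{-r}]$. By (7), the weighted profiles of this step sum to $R$ up to a constant, which proves (10).

Each weight is continuous in $\xi$, since the $\theta_{kl}$ are continuous and the series defining $V_n$ converges uniformly. Take the $\Lambda_\nu$ to be the bounds just obtained. There are $O(k)$ triple modes with first frequency $k$, each with bandwidth between $k$ and $5k$ and with $\Lambda_\nu\le Ck^{-r-1}$. This gives (9), and also $\sum\Lambda_\nu\Omega_\nu^2<\infty$ when $r=4$. ∎

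## VI. Construction of the Noise Density

Let $M=3e^{2\pi}$. Let $\mathcal N$ be the convex cone of continuous integrable functions $f\ge0$ with $f(y+x)\le Mf(y)$ for all real $y$ and all $|x|\le2\pi$. For $f\in\mathcal N$ and $x\in\mathbb S$, set
$$
G[f](x)=\int\Psi\big(f(y-x),(f*\mu)(y)\big)\,dy,\qquad\Psi(s,s')=s\ln\frac s{s'},\quad\Psi(0,0)=0.
$$
If $f\neq0$, the noise density $f/\int f$ has marginal information density $i(\cdot\,;\mu)=G[f]/\int f$.

The arguments of $\Psi$ lie in the convex cone $\{0\le s/M\le s'\le Ms\}$. On this cone $\Psi$ has a bounded gradient and is therefore Lipschitz. Hence, for $f,\tilde f\in\mathcal N$,
$$
\|G[f]-G[\tilde f]\|_0\le C\int|f-\tilde f|, \tag{15}
$$
$$
\|G[f+\tilde f]-G[f]-G[\tilde f]\|_0\le C\int\min(f,\tilde f). \tag{16}
$$

Suppose also that $f\ne0$ and $|f^{(k)}|\le C\Omega^kf$ for $k\le6$, where $\Omega\ge1$. The same bounds hold for $f*\mu$, so $|(\ln (f*\mu))^{(k)}|\le C\Omega^k$ for $1\le k\le6$. Differentiating
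$$
G[f](x)=\int f(y)\ln\frac{f(y)}{(f*\mu)(y+x)}\,dy
$$
under the integral gives
$$
\|G[f]\|_6\le C\Omega^6\int f. \tag{17}
$$

**Proposition 4.** *Take a finite or countable family of modes and bounds $\Lambda_\nu>0$ satisfying (9), and let $\eta'>0$. Give*
$$
\mathcal L=\{\lambda:\ \lambda_0=\Lambda_0,\ 0\le\lambda_\nu\le\Lambda_\nu\}
$$
*the product topology. There are functions $f_\lambda\in\mathcal N$, $\lambda\in\mathcal L$, such that $p=f_\lambda/\int f_\lambda$ is admissible and*
$$
\xi(\lambda)=G[f_\lambda]-\sum_\nu\lambda_\nu g_\nu
$$
*is a continuous map from $\mathcal L$ into $\{\|\xi\|_4\le\eta'\}$. Moreover:*

- *if $\sum\Lambda_\nu\Omega_\nu^2<\infty$, then $p$ satisfies condition F;*
- *if the family is finite, then $p$ satisfies condition 3;*
- *if $\mu$ is symmetric and all modes are single, then $p$ can be taken even and $\xi(\lambda)$ symmetric.*

*Proof.* Let $\varphi$ be the convolution of the standard Gaussian density with $e^{-|y|}/2$. It is entire, with
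$$
\varphi(y+j\tau)=(8\pi)^{-1/2}\int e^{-(z+j\tau)^2/2-|y-z|}\,dz .
$$
This formula and the triangle inequality give, for real $x,y,\tau$ and $k\le6$,
$$
\varphi(y+x)\le e^{|x|}\varphi(y),\qquad ce^{-|y|}\le\varphi(y)\le Ce^{-|y|},\qquad|\varphi^{(k)}|\le C\varphi,\qquad|\varphi(y+j\tau)|\le e^{\tau^2/2}\varphi(y).
$$
They also show that $\varphi(y+j\tau)/\varphi(y)\to1$ as $\tau\to0$, uniformly in $y$.

*Step 1: One mode.* For an integer $L\ge1$, let $\beta$ range over the uniform $L\times L$ grid on the torus. Define the *pieces* of the mode by
$$
f_\beta(y)=L^{-3}\varphi(y/L)\,F_\beta(-y).
$$
Each piece lies in $\mathcal N$, has integral at most $\frac32L^{-2}$, and satisfies $|f_\beta^{(k)}|\le C\Omega^kf_\beta$ for $k\le6$.

Put $\beta(y)=\beta-y(\omega_1,\omega_2)$, with $\omega_2=0$ for a single mode. Uniformly in $x\in\mathbb S$ and $y\in\mathbb R$,
$$
f_\beta(y-x)=L^{-3}\varphi(y/L)\big(F_{\beta(y)}(x)+O(1/L)\big).
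$$
The same holds for $(f_\beta*\mu)(y)$, with $U_{\beta(y)}$ in place of $F_{\beta(y)}(x)$.

The map $\beta\mapsto\Psi(F_\beta(x),U_\beta)$ is Lipschitz with an absolute constant. Its average over any translate of the grid is therefore $g(x)+O(1/L)$. Since $\Psi$ is homogeneous and Lipschitz, we obtain $\|\sum_\beta G[f_\beta]-g\|_0\le C/L$. By (17) and the interpolation inequality of Appendix C,
$$
\Big\|\sum_\beta G[f_\beta]-g\Big\|_5\le CL^{-1/6}\Omega^5. \tag{18}
$$
For mode $\nu$, take $L_\nu=\lceil L_*\Omega_\nu^{30}\rceil$. For $L_*$ large, the errors (18), weighted by $\Lambda_\nu$, sum to at most $\eta'/2$.

*Step 2: Separating the pieces.* List the pieces of all modes as $f_1,f_2,\dots$, and let $\nu(n)$ be the mode of $f_n$. We choose translations $y_n$ inductively, independently of $\lambda$, and put
$$
\tilde f_n(y)=\lambda_{\nu(n)}f_n(y-y_n),\qquad S_n=\tilde f_1+\dots+\tilde f_n,\qquad S_0=0.
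$$
Consider the defect $G[S_n]-G[S_{n-1}]-G[\tilde f_n]$. By (16), it tends to zero in $C^0$ as $y_n\to\infty$, uniformly on $\mathcal L$. By (17), its $C^6$ norm has a bound independent of $y_n$ and $\lambda$. By interpolation, we can choose $y_n$ so that its $C^5$ norm is at most $2^{-n-1}\eta'$ for every $\lambda$. We also take $y_n$ large enough that $|\tilde f_n(z)|\le2^{-n}$ for all complex $|z|\le n$ and all $\lambda$.

Then $f_\lambda=\sum_n\tilde f_n$ is entire and belongs to $\mathcal N$. It is positive on $\mathbb R$ because $\lambda_0>0$. The series converges in $L^1$, so $G[S_n]\to G[f_\lambda]$ uniformly by (15). Translating a function does not change its image under $G$. Thus $\xi(\lambda)$ is the sum of the defects and of the weighted errors (18), and $\|\xi(\lambda)\|_5\le\eta'$.

Since $\sum\Lambda_\nu<\infty$, (15) shows that $\xi(\lambda)$ is continuous in $C^0$. Interpolation with the $C^5$ bound gives continuity in $C^4$.

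*Step 3: The even case.* If $\mu$ is symmetric, then $G[f(-\,\cdot)](x)=G[f](2\pi-x)$, and the profiles of single modes are symmetric by (11). In Step 2, replace $f_n(y-y_n)$ by
$$
\tfrac12\big(f_n(y-y_n)+f_n(-y-y_n)\big).
$$
By (16), (17) and interpolation, its image under $G$ converges in $C^5$ to the symmetrization of $G[f_n]$ as $y_n\to\infty$. We include this difference in the $n$th defect. Symmetrization preserves (18), so all the estimates remain valid. Now $f_\lambda$ is even and $\xi(\lambda)$ is symmetric.

Admissibility and conditions F and 3 are verified in Appendix B. ∎

## VII. Characterization of the Optimal Supports

*Proof of Theorem 2.* Take the modes of Proposition 3, and apply Proposition 4 with $\eta'=\eta$, using the even version in case (a). The map
$$
\lambda\longmapsto\big(\lambda_\nu(\xi(\lambda))\big)_\nu
$$
is a continuous self-map of the compact convex set $\mathcal L$. By the Schauder–Tychonoff theorem it has a fixed point $\lambda$. At this point, (10) gives
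$$
G[f_\lambda]=\xi(\lambda)+\sum_\nu\lambda_\nu g_\nu\doteq Z_{\xi(\lambda)}.
$$
For the noise density $f_\lambda/\int f_\lambda$, the function $i(\cdot\,;\mu)$ thus attains its maximum over $\mathbb S$ exactly on $K$. So (2) holds, with strict inequality off $K$. In case (c), Proposition 4 also gives condition F.

It remains to obtain condition 3 in case (c) when $K$ is finite. Let $\Pi\xi$ be the Hermite interpolation polynomial that matches $\xi$ and $\xi'$ on $K$. Then
$$
\|\Pi\xi\|_4\le C_K\|\xi\|_2,\qquad|\xi-\Pi\xi|\le C_K\|\xi\|_2\operatorname{dist}(\cdot,K)^2 .
$$
Choose $\eta'$ so that $\|\xi\|_2\le2\eta'$ implies $\|\Pi\xi\|_4\le\eta$ and $|\xi-\Pi\xi|\le\zeta/2$. Since $\sum\Lambda_\nu\Omega_\nu^2<\infty$, there is $\nu_0$ with $\sum_{\nu>\nu_0}\Lambda_\nu\|g_\nu\|_2\le\eta'$.

Construct $f_\lambda$ by applying Proposition 4 to the modes $\nu\le\nu_0$ only. On the full set $\mathcal L$, define
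$$
\tilde\xi(\lambda)=G[f_\lambda]-\sum_{\nu\ge0}\lambda_\nu g_\nu .
$$
This map is continuous into $C^2(\mathbb S)$, and $\|\tilde\xi\|_2\le2\eta'$. At a fixed point of $\lambda\mapsto(\lambda_\nu(\Pi\tilde\xi(\lambda)))_\nu$,
$$
G[f_\lambda]\doteq Z_{\Pi\tilde\xi}+\tilde\xi-\Pi\tilde\xi .
$$
The right side vanishes on $K$ and is at most $-\zeta/2$. Hence $\mu$ is again optimal, with strict inequality off $K$. Only finitely many modes were used, so conditions 3 and F hold. ∎

*Proof of Theorem 1.* Necessity in (a) and (b) is given by Propositions 1 and 2. In (c) it follows from Proposition 1 and the theorem of [4] recalled in Appendix C.

For sufficiency, let $\mu_0$ be the equiprobable p.m. on the two endpoints, for which $m_0(k)=1$. Let $\mu_K$ be any p.m. with support $K$. For small $s>0$, the p.m. $\mu=(1-s)\mu_0+s\mu_K$ has support $K$ and satisfies $\|\mu-\mu_0\|\le2s$. For part (a), apply Theorem 2(b). For parts (b) and (c), apply Theorem 2(c), with $\gamma$ smaller than the distance from each endpoint to the rest of $K$.

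If $K\ne\mathbb S$, then $i(\cdot\,;\mu)$ is not constant, and Proposition 1 gives condition 4. ∎

## VIII. Examples

The two examples below prove Theorem 3.

### A. Symmetric Inputs with Mass at the Peak

If $\mu$ is symmetric and $\Pr(|X|=A)=s>1/2$, then $m(k)\ge2s-1>0$. Theorem 2(a) applies, however the remaining mass is distributed.

For the converse, return to $\mathbb S=[-A,A]$ and let $\mu_a=a\delta_{-A}+(1-2a)\delta_0+a\delta_A$. Take any $p$ satisfying condition 2, and put
$$
p_\pm(y)=\tfrac12\big(p(y)+p(y\mp A)\big),\qquad\bar p=\tfrac12(p_++p_-)=p_{\mu_{1/4}},\qquad i=i(\cdot\,;\mu_{1/4}).
$$
All these densities lie between $q$ and $Q$, so the integrals below converge absolutely. We have
$$
\Delta:=i(A)+i(-A)-2i(0)=-2\sum_\pm\int(p_\pm-p)\ln\bar p .
$$
The substitution $y\mapsto y+A$ turns $p_+$ into $p_-$, and $p_+-p$ into $-(p_--p)$. Thus $\sum_\pm\int(p_\pm-p)\ln p_\pm=0$. Adding twice this identity gives
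$$
\Delta=2D(p_+\|\bar p)+2D(p_-\|\bar p)+2\int p\ln\frac{\bar p^{\,2}}{p_+p_-}.
$$
Every term is nonnegative. Equality would require $p_+=p_-$, which would make $p$ periodic. Hence $\Delta>0$, and $\mu_{1/4}$ violates (2). For $a<1/4$, (3) gives
$$
I(\mu_a)\le\int i\,d\mu_a=I(\mu_{1/4})+(a-\tfrac14)\Delta<I(\mu_{1/4}).
$$
This proves Theorem 3(a). Symmetry cannot be dropped from its first assertion, by the bound of [11].

### B. Beta Inputs

Let $0<\alpha<1$. On $[0,2\pi]$, the density $\varrho(x)\propto(x(2\pi-x))^{\alpha-1}$ is log-convex, and $\varrho''(x)\ge cx^{\alpha-3}$ on $(0,1]$. We integrate by parts twice, as in Pólya's classical argument for convex functions. The boundary terms vanish, and
$$
m(k)=\frac1{k^2}\int_0^{2\pi}\varrho''(x)(1-\cos kx)\,dx\ge c\int_0^{1/k}x^{\alpha-1}dx\ge ck^{-\alpha}.
$$
So (1) holds and Theorem 2(a) applies. The case $\alpha=1/2$ is the arcsine law.

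For $\alpha\ge1$, the density extended by zero has bounded variation on $\mathbb R$. We show that no p.m. $\mu$ with this property is optimal for a noise satisfying condition 2 and $\int Q^2/q<\infty$. This covers every admissible noise.

Let $\varsigma$ be the distributional derivative of the input density. It is a finite measure carried by $\operatorname{supp}\mu$, and $p_\mu'=p*\varsigma$. Therefore $|p_\mu'|\le\|\varsigma\|Q$, and (4) applies. If $\mu$ were optimal, $i$ would be constant on $\operatorname{supp}\mu$. This set has no isolated points, so $i'$ would vanish on it. Then
$$
0=\int i'\,d\varsigma=-\int\frac{(p_\mu')^2}{p_\mu}<0,
$$
a contradiction. This proves Theorem 3(b). In particular, the uniform p.m. is not optimal for any admissible noise.

## IX. Conclusion

For peak power limited additive channels, analyticity and the envelope condition of [4] restrict the optimal support only by placing the two endpoints in it. Condition F adds only that the endpoints are isolated. The four conditions of [4] add only finiteness.

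The densities constructed here depend on $A$ and on the prescribed input, and they are oscillatory and widely spread. We have not determined which supports occur for unimodal or log-concave noise. A complete description of the optimal p.m.'s themselves also remains open.

## Appendix A: Proof of Lemma 2

Let $\Sigma_N=[1]+\dots+[N]$. Then $\sum_{l=1}^NT(n,l)=N[n]+\Sigma_N+\Sigma_n-\Sigma_{n+N}$. Interchanging $n$ and $N$ and subtracting gives
$$
E(n,N):=\frac{[n]}n-\frac{[N]}N=\frac1{nN}\Big(\sum_{l=1}^NT(n,l)-\sum_{l=1}^nT(N,l)\Big). \tag{19}
$$
For integers $d\ge0$, put
$$
\mathcal D_d=\{2^d,\dots,2^{d+1}-1\},\qquad M_d=2^{-d}\sum_{N\in\mathcal D_d}\frac{[N]}N,\qquad\Phi_d=\sum_{n<2^{d+1}}ns_n .
$$
Summation by parts gives
$$
\sum_{n<2^{J+1}}s_n[n]=\sum_{d=0}^J\Big\{\sum_{n\in\mathcal D_d}ns_n\Big(\frac{[n]}n-M_d\Big)+\Phi_d(M_d-M_{d+1})\Big\}+\Phi_JM_{J+1}.
$$
The last term vanishes in any fixed coordinate once $J$ is large.

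The $d$th brace is a linear combination of the $E(n,N)$ with $n\in\mathcal D_d$. The coefficient is $2^{-d}ns_n$ for $N\in\mathcal D_d$, and $2^{-2d-1}\Phi_d$ for $N\in\mathcal D_{d+1}$. By hypothesis, both are at most $2^{-dr}$ in modulus.

Now substitute (19). Only terms $T(k,l)$ with $k\in\mathcal D_d\cup\mathcal D_{d+1}$ and $l\le4k$ appear. Each receives at most $4\cdot2^d$ contributions, of modulus at most $2^{-dr}4^{-d}$. A given $k$ occurs for at most two values of $d$. Hence its total coefficient satisfies $|\theta_{kl}|\le Ck^{-r-1}$ and involves finitely many $s_n$.

Finally, fix $n$. There are $O(n)$ pairs with $k=n$ or $k+l=n$, and all have $k\ge n/5$. They contribute $O(n^{-r})$ to $\sum|\theta_{kl}|$. The pairs with $l=n$ contribute at most $C\sum_{k\ge n/4}k^{-r-1}=O(n^{-r})$. These bounds also give absolute convergence in each coordinate, which justifies the rearrangement. ∎

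## Appendix B: Regularity of the Constructed Density

We use the notation of Proposition 4. In the even case, the two reflected halves are counted as separate pieces.

*Admissibility.* Since $p\in\mathcal N$, we have $Q\le Mq$ and $q\le p\le Q$. Also $p(y)\le\frac M{2\pi}\int_y^{y+2\pi}p$, so $p$ is bounded. It therefore suffices to show that $\int f_\lambda\ln^+(1/f_\lambda)<\infty$. Using $f_\lambda\ge\tilde f_n$, the definition of the pieces and the exponential bounds on $\varphi$, we get
$$
\int f_\lambda\ln^+\frac1{f_\lambda}\le\sum_n\int\tilde f_n\ln^+\frac1{\tilde f_n}\le C\sum_\nu\lambda_\nu\Big(1+\ln L_\nu+\ln^+\frac1{\lambda_\nu}\Big),
$$
where terms of zero weight are omitted. We have $\ln L_\nu\le C\ln(2\Omega_\nu)$ and
$$
\lambda_\nu\ln^+(1/\lambda_\nu)\le3\lambda_\nu\ln\Omega_\nu+\Omega_\nu^{-3}.
$$
The sum is thus finite by (9).

*Condition F.* Each $\tilde f_n$ lies in $\mathcal N$ and satisfies $|\tilde f_n'|\le C\Omega_{\nu(n)}\tilde f_n$. By the Cauchy–Schwarz inequality,
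$$
\max_{x\in\mathbb S}|f_\lambda'(y-x)|^2\le C\Big(\sum_n\Omega_{\nu(n)}\tilde f_n(y)\Big)^2\le Cf_\lambda(y)\sum_n\Omega_{\nu(n)}^2\tilde f_n(y).
$$
Since $q\ge p/M$, the integral $\int Q_1^2/q$ is finite whenever $\sum\Lambda_\nu\Omega_\nu^2$ is.

*Condition 3.* For each piece, $f_n(y+j\tau)/f_n(y)\to1$ as $\tau\to0$, uniformly in $y$. With finitely many pieces, there is therefore $\tau_0>0$ such that
$$
|p(y+j\tau)-p(y)|\le\tfrac12p(y)\qquad(y\in\mathbb R,\ |\tau|<\tau_0).
$$
On the rectangle $-1<\operatorname{Re}w<2\pi+1$, $|\operatorname{Im}w|<\tau_0$, the number $p(y-w)$ thus has positive real part and modulus comparable to $p(y)$. Every output density is also comparable to $p(y)$. Both integrands in condition 3 are dominated by the integrable function $Cp(y)(1+|\ln p(y)|)$, which gives uniform convergence. ∎

## Appendix C: Theorems Used

**Finite discreteness** ([4, Theorem 1], additive case). *If conditions 1 to 4 hold, the optimal input p.m. has finite support.*

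**Schauder–Tychonoff theorem** ([14, Theorem 5.28]). *A continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.*

**Interpolation inequality** (see [15, Appendix A]). *For every compact interval $\mathbb S$ of positive length and every integer $k\ge1$, there is $C$ such that*
$$
\|h\|_k\le C\,\|h\|_0^{1/(k+1)}\,\|h\|_{k+1}^{k/(k+1)}\qquad\text{for all }h\in C^{k+1}(\mathbb S).
$$
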